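# Θ(√log n) Capacity Violation Is Necessary and Sufficient for Online Demand Response with Batteries of Comparable Duration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A microgrid covers its supply shortage online from user-owned batteries, each with an availability window, an energy capacity, and a hard discharge rate. Even if the shortage can be covered in hindsight, some battery may have to exceed its capacity. We ask by what factor, leaving costs aside. The *duration* of a battery is its capacity divided by its rate. Suppose that all durations lie in a known range whose endpoints differ by a factor $\Delta$. For a known number $n$ of batteries of arbitrary sizes, we give a deterministic algorithm with capacity violation $O(\Delta\sqrt{\log n})$. This is optimal for $\Delta\le\sqrt{\log n}/\log\log n$, even among randomized algorithms that know the fleet in advance. The same bounds hold with the number of slots in place of $n$. We also obtain two exact worst-case values. For identical batteries, at most $\omega$ of which are connected at once, the optimal violation is the harmonic number $H_\omega$. For equal durations, if rates may be exceeded by a factor $s>1$, it is $s\ln\frac{s}{s-1}$.

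## CCS CONCEPTS

**•Theory of computation →** Online algorithms; **•Hardware →** Smart grid

## KEYWORDS

Demand response, energy storage, capacity violation, resource augmentation

## 1 INTRODUCTION

Parked electric vehicles and home batteries can cover a microgrid's shortage, but only on their owners' terms. An owner announces when the device is connected, how much energy may be taken, and how fast. Hajiesmaili, Chen, Mallada, and Chau [10] formulated the resulting online source selection and scheduling problem, S3P. They observed that an algorithm which always covers the shortage must sometimes take more energy than was offered. Their fractional algorithm has cost ratio $O(n\log n)$ and capacity violation $O(\log n)$ for $n$ sources. Its analysis omits the rate limits, which are restored heuristically.

This paper asks *how much of the violation is inevitable*. The answer is the reserve factor that an operator needs in order to keep every promise made to the owners, whatever it is willing to pay.

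**Challenges.** Without rate limits, using the earliest-departing source first needs no violation. With rate limits but a common window, using the source of longest remaining duration first needs none either [9]. When both features are present these priorities conflict, and no online policy is always feasible [1].

General online packing methods give a logarithmic violation, and for general assignment problems they cannot be improved [3, 4]. In their analysis, each additional unit of violation shrinks the overloaded part of the fleet by a constant factor. To do better, we need a unit of violation to shrink it by a factor that grows with $n$.

**Contribution.** All results concern instances that are feasible offline.

▷ If durations lie in a known range of spread $\Delta$, violation $O(\Delta\sqrt{\log N})$ suffices. Here $N$ is a known bound on either the number of sources or the number of slots. Rate limits are respected exactly, and sizes are arbitrary (Theorem 3.4).

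▷ Every online algorithm has violation $\Omega(\min\{\Delta\sqrt{\log N},\ \log N/\log\log N\})$ (Theorem 4.2). The upper bound is therefore tight in both parameters for $\Delta\le\sqrt{\log N}/\log\log N$. In particular, the answer for identical batteries is $\Theta(\sqrt{\log N})$.

▷ For identical batteries on $\omega$ charging ports, the optimal violation is exactly $H_\omega=\sum_{j\le\omega}1/j$. For equal durations and rate headroom $s>1$, it is exactly $s\ln\frac{s}{s-1}$ (Theorems 3.2, 3.5, and 4.3). Thus 10% of rate headroom keeps the violation below 2.64 for any number of such sources and any horizon.

Sec. 2 states the problem, Sec. 3 gives the algorithms, and Sec. 4 proves the lower bounds. Sec. 5 discusses earlier work and Sec. 6 concludes. Two longer proofs are in the appendix.

## 2 PROBLEM FORMULATION

### 2.1 System Model

We use the model of [10]. There are $T$ slots and $n$ sources. The shortage $d_t\ge0$ is revealed at the start of slot $t$, and the data of a source are revealed when it arrives.

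**Table 1: Notation**

| Notation | Description |
|---|---|
| $\mathcal T_i=[a_i,b_i]$ | Slots in which source $i$ is present |
| $c_i$, $k_i$ | Capacity and rate of source $i$, with $0<k_i\le c_i$ |
| $c_i/k_i$ | Duration of source $i$ |
| $[\tau/\Delta,\tau]$ | Known range containing all durations |
| $y_i(t)$ | Supply of source $i$ at $t$, zero outside its window |
| $k(U)$ | $\sum_{i\in U}k_i$ |

The duration is the reciprocal of the ratio $\rho_i$ varied experimentally in [10, Sec. 4.2.5].

**Illustrative example** (after [1]). Two batteries have rate 1 and capacity 2. The first is present in slots 1–3 and the second in slots 1–5. The shortage sequence $(1,1,0,1,1)$ requires the first battery to serve both initial slots. The sequence $(1,1,2,0,0)$ requires each battery to keep one unit. No online algorithm handles both without violation.

### 2.2 Problem Formulation

We consider nonnegative schedules satisfying

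$$\sum_t y_i(t)\le\beta c_i,\qquad y_i(t)\le s\,k_i,\qquad \sum_i y_i(t)\ge d_t\qquad\text{for all } i,t.$$

An instance is *feasible* if it has such a schedule with $\beta=s=1$. These are the constraints of S3P with every source selected. An online algorithm has *violation* $\beta$ if it produces such a schedule on every feasible instance. Unless stated otherwise, $s=1$.

The constraints are linear, so the expected schedule of a randomized algorithm defines a deterministic algorithm whose violation is no larger than the original's expected violation. It therefore suffices to prove lower bounds for deterministic algorithms.

## 3 ONLINE SOLUTION

We first build a nominal schedule, Pool, in which heavy use of a source is rare in a strong sense (Sec. 3.1). A second algorithm, Relief, reroutes the work of the heavily used sources (Sec. 3.2). Sec. 3.3 treats rate headroom.

**Normalization.** Raising each capacity to $\tau k_i\le\Delta c_i$ preserves feasibility and costs a factor $\Delta$ in violation. So assume that all durations are equal.

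We describe the algorithms in continuous time, with the shortage spread evenly over each slot. No information arrives inside a slot, so the algorithm can simulate the slot at its start and output the integrals. Rescale time and energy so that the duration is 1, that is, $c_i=k_i$.

Let $W_i$ be the window of source $i$. For a finite union $S$ of time intervals, let $y_i(S)$ and $d(S)$ be the supply and the shortage during $S$. Fix an offline schedule $y^*$ that covers the shortage exactly. Then

$$\sum_i y_i^*(S)=d(S),\qquad y_i^*(S)\le k_i\min\{1,|S\cap W_i|\}.\tag{1}$$

### 3.1 The Pooling Algorithm

Order the sources by departure time, breaking ties by order of arrival, and call this order $\prec$. A source that has delivered its capacity will keep working, but its output will be charged to a source that departs no earlier.

**Algorithm 1: Pool**

1. An arriving source $v$ receives an *account* holding $k_v$ and becomes the *leader* of a new pool $\{v\}$.
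2. At each instant, scan the pools in the order $\prec$ of their leaders. A pool $P$ supplies the smaller of the uncovered shortage and $\kappa(P)$, the total rate of its present members. These members all run at the same fraction of their rates. The whole output is debited from the leader's account.
3. When a leader's account is empty, it stops leading, and its pool merges into that of the next leader in $\prec$. If there is no next leader, the pool is *retired* and supplies nothing more.
4. When a leader departs, its pool is deleted.

Simultaneous events are processed one at a time: exhaustions, then departures in the order $\prec$, then arrivals. A departed source remains a formal member of its pool.

Let $\sigma_i(t)\in[0,1]$ be the fraction of its rate at which source $i$ runs, and call $A_i(t)=\int_0^t\sigma_i$ its *wear*. Pools never split, and a leader is the last member of its pool in $\prec$. This gives the following property.

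**(P)** Once $v$ has led the pool of $i$, it remains present and in the same pool as $i$ until $i$ departs. In particular, $\sigma_v=\sigma_i$ throughout that period.

**Lemma 3.1.** *On a feasible instance, Pool covers the shortage at all times.*

*Proof.* Otherwise there is an interval $J$ between consecutive events, starting at some time $t_0$, on which all unretired pools run at full rate and fall short. Let $R$ be the union of the pools retired by $t_0$. Every account in $R$ is empty at $t_0$, and every earlier pool lies wholly inside or wholly outside $R$.

We claim that at all times up to $t_0$, the leaders in $R$ come after the leaders outside $R$. At $t_0$ no leader is in $R$. Now undo the events one by one.

- Undoing an arrival deletes a leader.
- Undoing a leader's departure restores a leader that is first in the order and is outside $R$.
- Undoing an exhaustion restores a leader $v$. Either $v$ immediately precedes the leader whose pool it joined, and both are on the same side of $R$, or $v$ is last and belongs to $R$.

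Each step preserves the claim.

Let $S$ consist of $J$ and all earlier times at which an account in $R$ is being debited. By the claim and the scanning order, every present source outside $R$ runs at full rate throughout $S$. The sources in $R$ supply exactly $k(R)$ during $S$, since they empty the accounts in $R$. Pool therefore supplies

$$k(R)+\sum_{i\notin R}k_i|S\cap W_i|$$

during $S$, which is at least $d(S)$ by (1). But Pool never oversupplies, and it falls short on $J$. This is a contradiction. □

**Theorem 3.2.** *If all sources have the same rate and the same capacity, and at most $\omega$ are present at once, then Pool has violation at most $H_\omega$.*

*Proof.* Let $v_1=i,v_2,\dots,v_m$ be the successive leaders of the pool of $i$ while $i$ is present. By (P), while $v_j$ leads, the pool has at least $j$ present members. Hence $m\le\omega$, and $i$ supplies at most a $1/j$ share of the account of $v_j$. Sum over $j$. □

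The next lemma is the main structural fact about Pool. Fix a set of times $S$. For $a\ge0$, define

$$z_i^a(t)=\int_{S\cap[0,t)}\sigma_i(u)\,\mathbf 1[A_i(u)\ge a]\,du,\qquad z_i^a=z_i^a(\infty),\qquad Z^a(S)=\sum_i k_i\,(z_i^a-1)^+ .$$

Thus $Z^a(S)$ counts the energy supplied during $S$ at wear at least $a$, ignoring the first full capacity from each source.

**Lemma 3.3.** *For every $S$ and every $a\ge0$, we have $Z^{a+2}(S)\le\frac12Z^a(S)$.*

*Proof.* For a pool $P$ at time $t$, let $V^a=V_P^a(t)$ be the set of its present members with $z_i^a(t)\ge1$.

Take $i\in V^{a+2}$. It has supplied at least $2k_i$. Let $v$ be any source whose account paid for part of the first $2k_i$. Then $v$ led the pool of $i$ at a time $u$ with $A_i(u)<2$. By (P), from $u$ to $t$ we have $\sigma_v=\sigma_i$, and hence $A_v\ge A_i-2$. All of $z_i^{a+2}(t)$ accrues after $u$, so

$$z_v^a(t)\ge z_i^{a+2}(t)\ge1.$$

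Therefore $v\in V^a$. The accounts of $V^a$, which total $k(V^a)$, have thus paid for at least $2k(V^{a+2})$ units of energy. So $2k(V^{a+2})\le k(V^a)$.

Since $z_i^a(t)\ge1$ implies $A_i(t)\ge a$, we have $(z_i^a-1)^+=\int_S\sigma_i(t)\mathbf 1[z_i^a(t)\ge1]\,dt$. Writing $\sigma_P$ for the common fraction in pool $P$, we obtain

$$Z^a(S)=\int_S\sum_P\sigma_P(t)\,k\bigl(V_P^a(t)\bigr)\,dt .$$

The same identity holds for $a+2$, and the lemma follows. □

### 3.2 The Relief Algorithm

Relief simulates Pool, and $\sigma_i$ and $A_i$ always refer to the simulation. It takes an integer parameter $p\ge1$ and sets

$$q=2^p,\qquad h=2p+2,\qquad o_i=\lfloor\log_q(1/k_i)\rfloor .$$

Source $i$ is *worn* when $A_i\ge2h$.

**Algorithm 2: Relief, at each instant**

1. Every present source that is not worn directly supplies its nominal share $k_i\sigma_i$.
2. Every present source has two *channels*. The *duty* channel has width $k_i\sigma_i$ if $i$ is worn and width 0 otherwise. The *spare* channel has width $k_i(1-\sigma_i)$.
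3. A channel of $i$ that has so far carried energy $\mu k_i$ has *level* $o_i+\lfloor\mu\rfloor$.
4. The remaining shortage equals the total width of the duty channels. Cover it by filling channels in increasing order of level, breaking ties in a fixed order.

By Lemma 3.1 the shortage is covered exactly. No source exceeds its rate. All powers are piecewise constant, with finitely many changes.

**Theorem 3.4.** *Suppose that all durations lie in a known range $[\tau/\Delta,\tau]$, and let $\nu\ge\min\{n,T^2\}$ be known. With $p=\bigl\lceil\sqrt{\tfrac12\log_2 2\nu}\,\bigr\rceil$, and after merging sources that have the same window, Relief has violation at most*

$$\Delta\left(6\sqrt{\log_2 2\nu}+14\right).$$

The proof is in Appendix A.1. The direct supply costs $O(p)$ in violation. In return, Lemma 3.3 makes the energy carried at successive levels decay by a factor $2^p$, so each channel climbs only $O(1+(\log n)/p)$ levels. It matters that each source has two separate levels. A high duty level shows that the source did its own nominal work, and this is what allows Lemma 3.3 to be applied.

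**Costs.** In S3P, source $i$ has a fixed cost $f_i$ and a unit cost $u_i$. Assume, as in [10], that the optimal cost OPT is known. Discard the sources with $f_i>\mathrm{OPT}$, which preserves feasibility, and run Relief on the rest. If $\Delta=O(1)$ and $u_ic_i=O(f_i)$, each remaining source costs $O(\sqrt{\log n})\cdot\mathrm{OPT}$. Under these two extra assumptions we obtain an integral, rate-respecting $(O(n\sqrt{\log n}),O(\sqrt{\log n}))$-competitive algorithm, which improves both criteria of [10].

### 3.3 Extension to Rate Headroom

If sources may run slightly above their announced rates, the worn members of a pool can be relieved by the other members of the same pool. The violation then no longer depends on $n$ or $T$.

**Theorem 3.5.** *For sources of equal duration and any $s>1$, there is a deterministic online algorithm with $y_i(t)\le sk_i$ and violation at most $s\ln\frac{s}{s-1}$.*

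The proof is in Appendix A.2.

## 4 PERFORMANCE LIMITS

All our lower bounds use one adversary. They hold with zero costs, so they apply to every bi-criteria algorithm for S3P that respects the stated rate limits.

### 4.1 The Adversary

Consider source types $(k_j,c_j)$ and positive integers $\theta_j$, for $j=1,\dots,m$. Put $K_j=k_1+\dots+k_j$. *Step $j$* consists of $\theta_j$ slots, each with shortage $K_j$. These data form a *ladder* if, for every $j$, one source of each type $1,\dots,j$ can together serve steps $1,\dots,j$ within their rates and capacities.

**Lemma 4.1.** *Fix a ladder and $\beta,\eta>0$, and let $M_j=\lceil1+\beta c_j/\eta\rceil$. There is a fleet on $(\sum_j\theta_j)\prod_{j\ge2}M_j$ slots, with exactly one source of each type present at any time, that has the following property for every $s\ge1$.*

*For every online algorithm with violation at most $\beta$, some feasible shortage sequence presents steps $1,\dots,m$ to one set of $m$ sources so that, for each $j$, the types above $j$ supply at most $\eta$ in total during step $j$.*

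*Proof.* A type-1 window has $\sum_j\theta_j$ slots. A type-$j$ window consists of $M_j$ consecutive type-$(j-1)$ windows. The horizon is one type-$m$ window. Each window has its own source of the corresponding type.

An *attempt* starts at the beginning of a type-1 window and presents steps $1,2,\dots$ in order. If the types above $j$ supply more than $\eta$ during step $j$, the attempt *aborts at $j$* at the end of that step. The shortage is then zero until the current type-$j$ window ends, and the next attempt starts at that point. If an attempt completes step $m$, it succeeds, and all later shortages are zero.

The sequence is feasible. An attempt whose last step is $j$ can be served by the current sources of types $1,\dots,j$, and their windows contain no later shortage. Thus no source is needed in two attempts.

Suppose that no attempt succeeds. Call a window *active* if an attempt starts at its beginning. We show by induction on $j$ that in every active type-$j$ window, the types above $j$ supply more than $\eta$.

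This is immediate if some attempt in the window aborts at an index at least $j$, which covers the case $j=1$. Otherwise all $M_j$ subwindows are active. By induction, the types $j$ and above then supply more than $M_j\eta\ge\beta c_j+\eta$. The single type-$j$ source supplies at most $\beta c_j$, which completes the induction.

For $j=m$ the statement is impossible, since there are no higher types. Hence some attempt succeeds. □

### 4.2 Impact of the Fleet Size and the Spread

**Theorem 4.2.** *For all sufficiently large $N$ and all $\Delta\ge1$, every online algorithm has violation*

$$\Omega\left(\min\left\{\Delta\sqrt{\log N},\ \frac{\log N}{\log\log N}\right\}\right)$$

*on instances with at most $N$ sources, at most $N$ slots, unit rates, and durations in $[2,2\Delta]$. This holds even if the fleet is known in advance.*

*Proof.* Take positive integers $D,r$, and let $m=Dr$ and all $\theta_j=1$. Type 1 has $k_1=1$ and $c_1=2$. Call a type $j\ge2$ *large* if $j\equiv1\pmod D$. For $j\ge2$, set

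$$k_j=\begin{cases}K_{j-1}&\text{if $j$ is large},\\ 1&\text{otherwise},\end{cases}\qquad c_j=2Dk_j .$$

*These data form a ladder.* Fix $j$, and let $g\le j$ be the largest index congruent to 1 modulo $D$. Serve the steps as follows.

- Step $j$ uses types $1,\dots,j$ at full rate.
- Step $l$ with $g\le l<j$ uses types $2,\dots,l+1$ at full rate. They supply $K_{l+1}-1=K_l$, because type $l+1$ is not large.
- Step $l<g$ uses only the first large type above $l$, whose rate is at least $K_l$.

Type 1 works in one slot. Every other type works in at most $D$ of the steps $g,\dots,j$ and in at most $D$ earlier steps. All capacities are therefore respected.

*The violation is at least $m/4$.* Suppose an algorithm has a smaller violation, and apply Lemma 4.1 with $\beta=m/4$ and $\eta=1/2$. In step $j$ of the successful attempt, types $2,\dots,j$ supply at most $K_j-1$, and the higher types supply at most $1/2$. So type 1 supplies at least $1/2$ in every step. Its total is at least $m/2$ and its capacity is 2, a contradiction.

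*Size of the instance.* Each of the $r-1$ large types doubles the running total $K_j$, and every other type adds 1. Hence $K_m\le m2^r$. Also $M_j=1+mDk_j\le2m^2k_j$, so

$$\prod_{j\ge2}M_j\le(2m^2)^m\,(m2^r)^r .$$

Split each type-$j$ source into $k_j$ unit-rate sources with the same window and duration. This preserves feasibility. It also preserves the lower bound, because a schedule for the parts adds up to a schedule for the whole. Both $n$ and $T$ are now at most $K_m\prod_{j\ge2}M_j$, whose logarithm is $O(r^2+m\log2m)$.

Finally, let $\Lambda=\log_2N$ and choose

$$r=\lfloor\gamma\sqrt\Lambda\rfloor,\qquad D=\left\lfloor\min\{\Delta,\sqrt\Lambda/\log_2\Lambda\}\right\rfloor$$

for a small absolute constant $\gamma>0$. Then $n,T\le N$, and $m/4$ has the claimed order. □

For $\Delta=1$, every battery in this construction has rate 1 and capacity 2.

### 4.3 Impact of the Number of Ports and the Headroom

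**Theorem 4.3.** *Consider fleets of identical batteries, with no bound on their common duration, their number, or the horizon.*

*(a) If $s=1$ and up to $\omega$ batteries are present at once, every online algorithm has violation at least $H_\omega$.*

*(b) If $s>1$ and any number may be present at once, every online algorithm has violation at least $s\ln\frac{s}{s-1}$.*

*Proof.* Let $k_j=1$, $c_j=\tau=m!$, and $\theta_j=\tau/j$. Every step then demands energy $\tau$. Sharing steps $1,\dots,j$ equally among $j$ batteries respects their rates and capacities, so these data form a ladder.

Apply Lemma 4.1 to an algorithm with violation $\beta$. In step $j$ of the successful attempt, types $1,\dots,j$ supply at least $\tau-\eta$. Over steps $l,\dots,m$, type $l$ supplies at most $\tau\min\{\beta,\,s(H_m-H_{l-1})\}$. Summing and letting $\eta\to0$ gives

$$m\le\sum_{l=1}^m\min\{\beta,\ s(H_m-H_{l-1})\}.\tag{2}$$

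For (a), take $m=\omega$. Since $\sum_l(H_m-H_{l-1})=m$, no term in (2) can be reduced by the minimum with $\beta$. The term $l=1$ gives $\beta\ge H_\omega$.

For (b), divide (2) by $m$ and let $m\to\infty$. This gives

$$1\le\int_0^1\min\{\beta,\ s\ln(1/u)\}\,du=s\,(1-e^{-\beta/s}),$$

which rearranges to the claim. □

## 5 RELATED WORK

The first related line of work is online packing. The guarantee of [10] adapts the mixed packing and covering framework of Azar et al. [3]. Logarithmic bounds for online assignment go back to Azar, Naor, and Rom [4] and Aspnes et al. [2]. Filling by level, and showing that the mass at successive levels decays geometrically, are standard ideas from this literature, and Relief uses both. What we add is the pooling schedule, Lemma 3.3, and the two-channel rule that turns this lemma into a faster decay. Bar-Noy, Freund, and Naor [5] obtain constant ratios for linearly ordered servers. Theorem 4.2 rules out a constant here.

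The second line is the dispatch of storage fleets. Evans, Tindemans, and Angeli [9] give an optimal causal policy under full availability. Angeli, Dong, and Strbac [1] characterize offline feasibility under partial availability, and (1) is the easy direction of their characterization. They also show with two batteries that no causal policy is always feasible. Our results quantify that failure. Li et al. [11] study the procurement cost of causality, including for batteries that both charge and discharge.

The third line is deadline scheduling. A source can be viewed as a charging job whose laxity is its duration, so capacity violation augments laxity while leaving the total power unchanged. The impossibility of optimal online multiprocessor scheduling is classical [8]. Chen, Megow, and Schewior [6] augment the number of machines, and our backward construction of a witness in Lemma 3.1 is similar in spirit to their analysis. Chen et al. [7] augment the power supply and charging rates for electric vehicles. Their guarantees depend on the variation of the supply or on the spacing of arrivals, whereas ours need no such assumption.

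We know of no earlier sublogarithmic guarantee, and no earlier tight bound, for capacity violation with both windows and rate limits.

## 6 CONCLUSION AND FUTURE WORK

For batteries of comparable duration, the capacity violation forced by online operation is $\Theta(\sqrt{\log n})$. It is exactly $H_\omega$ for identical batteries on $\omega$ ports, and exactly $s\ln\frac{s}{s-1}$ for equal durations with rate headroom $s$.

Two questions remain open here. For $\Delta>\sqrt{\log n}/\log\log n$, we only place the answer between $\Omega(\log n/\log\log n)$ and $O(\log n)$; see the remark in Appendix A.1. We also do not know whether violation $O(\sqrt{\log n})$ can be combined with a polylogarithmic cost ratio when $\Delta$ is constant.

## A APPENDIX

### A.1 Proof of Theorem 3.4

After equalizing durations, merge the sources that have the same window, and split each merged output in proportion to rates. This preserves feasibility and leaves at most $\nu$ sources. We now bound the violation for equal durations.

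For each integer $\lambda$, define the following.

- $S_\lambda$ is the set of times at which some channel of level at least $\lambda$ carries positive power. During $S_\lambda$, every channel of lower level is full.
- $X_\lambda$ is the total energy carried by channels while their level is at least $\lambda$.
- $B_\lambda$ is the set of sources with a channel whose final level is at least $\lambda$.

Since $q^{-o_i-1}<k_i\le q^{-o_i}$, the sources with $o_i\ge\lambda$ have total rate at most $\nu q^{-\lambda}$. Every other source in $B_\lambda$ has a channel that carried exactly $k_i$ at level $\lambda-1$. Hence

$$k(B_\lambda)\le X_{\lambda-1}+\nu q^{-\lambda}.\tag{3}$$

**Lemma A.1.** $(2^h-1)\,Z^{2h}(S_\lambda)\le k(B_\lambda)$.

*Proof.* Take $S=S_\lambda$ in the definitions of $z_i^a$ and $Z^a$, and let $y$ be the schedule of Relief.

If $i\notin B_\lambda$, both of its channels are full throughout $S\cap W_i$, so it runs at rate $k_i$ there. By (1),

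$$y_i(S)-y_i^*(S)\ge k_i\,(|S\cap W_i|-1)^+\ge k_i\,(z_i^0-1)^+ .$$

If $i\in B_\lambda$, its direct supply during $S$ is $k_i(z_i^0-z_i^{2h})$. The map $x\mapsto(x-1)^+$ is 1-Lipschitz and $z_i^0\ge z_i^{2h}$, so

$$y_i(S)-y_i^*(S)\ge k_i\,(z_i^0-1)^+-k_i\,(z_i^{2h}-1)^+-k_i .$$

Both schedules supply $d(S)$ in total. Summing over $i$ therefore gives $0\ge Z^0-Z^{2h}-k(B_\lambda)$. Applying Lemma 3.3 $h$ times gives $Z^0\ge2^hZ^{2h}$, and the lemma follows. □

**Lemma A.2.** $X_{\lambda+1}\le Z^{2h}(S_\lambda)+\nu q^{-\lambda-1}$.

*Proof.* The total power in all channels equals the total width of the duty channels. During $S_{\lambda+1}$, the duty channels of level at most $\lambda$ are full. So the power carried at levels above $\lambda$ is at most the total width of the duty channels at those levels. Therefore

$$X_{\lambda+1}\le\sum_ik_iw_i,$$

where $w_i$ is the integral of $\sigma_i$ over the times in $S_{\lambda+1}$ at which $i$ is worn and its duty channel has level above $\lambda$.

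Define $z_i^{2h}$ with respect to $S_\lambda$, which contains $S_{\lambda+1}$. Then always

$$w_i\le z_i^{2h}\le(z_i^{2h}-1)^++1.$$

Suppose that $o_i\le\lambda$ and $w_i>0$. Then the duty channel of $i$ earlier carried $k_i$ at level $\lambda$. It did so at times in $S_\lambda$, while $i$ was worn, and at power at most $k_i\sigma_i$. Hence $z_i^{2h}\ge1+w_i$.

The extra $+1$ is thus needed only for sources with $o_i\ge\lambda+1$, whose total rate is at most $\nu q^{-\lambda-1}$. □

Since $2^h-1=4q^2-1\ge3q^2$, inequality (3) and the two lemmas give

$$X_{\lambda+1}\le\frac{X_{\lambda-1}+\nu q^{-\lambda}}{3q^2}+\nu q^{-\lambda-1}.$$

Let $\Gamma=\sup_\lambda q^\lambda X_\lambda$. It is finite, because $X_\lambda$ is bounded and vanishes for large $\lambda$. Multiplying the recurrence by $q^{\lambda+1}$ and using $q\ge2$ yields $\Gamma\le\Gamma/3+\nu/6+\nu$. Hence $\Gamma\le2\nu$.

Suppose a channel of source $i$ carries $\mu k_i$ in total, with $\mu\ge1$. It carried $k_i$ at level $\lambda=o_i+\lfloor\mu\rfloor-1$, so

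$$q^{-o_i-1}<k_i\le X_\lambda\le2\nu\,q^{-o_i-\lfloor\mu\rfloor+1}.$$

It follows that $\mu<3+\log_q2\nu$.

The direct supply of source $i$ is at most $2hk_i$. Adding its two channels, and writing $L=\log_22\nu$, the violation is at most

$$2h+6+\frac{2L}{p}=4p+10+\frac{2L}{p}\le4\sqrt{2L}+14\le6\sqrt L+14 .$$

The normalization multiplies this by at most $\Delta$. □

**Remark (the standard bound for arbitrary durations).** Send the whole shortage through one channel of width $k_i$ per source. Give it level $\lfloor\log_2(1/c_i)\rfloor+\lfloor\mu/4\rfloor$ after it has carried $\mu c_i$. Sources outside $B_\lambda$ run at full rate during $S_\lambda$, so comparison with $y^*$ gives

$$X_\lambda\le\sum_{i\in B_\lambda}c_i\le X_{\lambda-1}/4+n2^{-\lambda}.$$

As above, $X_\lambda\le2n2^{-\lambda}$, and the violation is $O(\log n)$.

### A.2 Proof of Theorem 3.5

Let $\alpha=\ln\frac{s}{s-1}$, so that $1-e^{-\alpha}=1/s$. We simulate Pool and redistribute the output within each pool.

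**Strands.** Regard the account of $v$ as a segment of length $k_v$ whose points are *owned* by $v$. Each source $j$ founds an initially empty *strand*, which stays with the pool of $j$ even after $j$ departs. As an account is debited, its points are appended to the tops of the strands in its pool.

Along a strand, owners appear in the order $\prec$. So the points whose owners are present form a top interval $[\underline x,\overline x]$. Write $\ell_j$ for the length of this interval in strand $j$.

Suppose that pool $P$ has leader $v$ and runs at fraction $\sigma$. Let $g_v\le k_v$ be the length that $v$ has so far given to strands other than its own. The strands grow as follows.

- Each strand $j\ne v$ of the pool grows at speed $\sigma\ell_j$.
- Strand $v$ grows at speed $\sigma(k_v-g_v)$.

Every present non-leader has handed out its whole account to strands of this pool. Hence $\sum_{j\ne v}\ell_j=\kappa(P)-k_v+g_v$. The speeds therefore add up to $\sigma\kappa(P)$, which is exactly the rate at which the account of $v$ is debited.

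**The schedule.** Each strand supplies power equal to its speed, so the shortage is covered by Lemma 3.1. The power of strand $v$ comes directly from $v$. The power of a strand $j\ne v$ is spread over its top portion of length $\ell_j/s$, at density $s\sigma$, and each point's share is supplied by its owner.

A non-leader $i$ then runs at rate at most $sk_i$. The leader runs at rate at most $sg_v+(k_v-g_v)\le sk_v$.

**Energy.** Consider a strand whose founder no longer leads, and a point $\xi\in(\underline x,\overline x]$ in it. Put

$$\varphi=\ln\frac{\overline x-\underline x}{\xi-\underline x}.$$

Between departures, $\varphi$ grows at speed $\sigma$. A departure raises $\underline x$, which cannot decrease $\varphi$ as long as the owner of $\xi$ remains. The point is in use exactly when $\overline x-\xi\le(\overline x-\underline x)/s$, that is, when $\varphi\le\alpha$. Thus a point that starts at $\varphi_0$ supplies at most $s(\alpha-\varphi_0)^+$ energy per unit length.

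The points that $v$ gives to other strands start at $\varphi_0=0$. Together they supply at most $s\alpha g_v$.

Let $[0,w]$ be the part that $v$ gives to its own strand. While leading, $v$ supplies $w$ directly for this part. If $v$ stops leading while still present, then $\underline x=0$ and $\overline x=w$ at that moment. From then on, this part supplies at most

$$\int_0^w s\left(\alpha-\ln\frac w\xi\right)^+d\xi=sw\,(\alpha-1+e^{-\alpha})=w\,(s\alpha-1).$$

In total, $v$ supplies at most $s\alpha(g_v+w)\le s\alpha k_v=s\alpha c_v$. □
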